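\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FG}{\mathsf{F}}
\newcommand{\SG}{\mathsf{S}}
\newcommand{\Ecore}{E_{\mathrm{core}}}

\title{\bf Two Grids Determine the Tractability of\\ Min-Cost Flow Interdiction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study min-cost flow interdiction, in which an attacker raises the costs or lowers the capacities of designated arcs and a defender then routes flow at least cost. In search of strong valid inequalities, Zhou, Jiang, and Shen recently characterized the attack locations that make the defender's value function submodular or supermodular. We determine which attack locations make the problem tractable, for every minor-closed class of networks with designated arcs. The answer depends on two planar grids. The \emph{face grid} is attacked along one side and is submodular. The \emph{star grid} is attacked at one node and is supermodular. If a class omits a face grid, then the convex hull of the defender's optimality condition has an explicit linear formulation of size polynomial in the network size and the largest unit cost. Otherwise, every formulation has superpolynomial size, unconditionally, and interdiction is strongly NP-hard. Under an attack budget, the problem is solvable in pseudo-polynomial time if and only if the class omits both a face grid and a star grid, assuming $\mathrm{FPT}\neq\mathrm{W}[1]$. The lower bounds come from a planar network that enforces an arbitrary system of separable equations although no interior arc can be attacked.
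\end{abstract}

\section{Introduction}\label{sec:intro}

In min-cost flow (MinCF) interdiction, an attacker damages some arcs of a network, and a defender responds with a cheapest feasible flow. Let $\G=(\V,\A)$ be a directed network without loops, with $n_v$ nodes, $n_a$ arcs, and incidence matrix $T$ ($+1$ at the head of an arc and $-1$ at its tail). Parallel arcs are allowed. Let $\A_a\subseteq\A$ be the set of attackable arcs. Under an attack $x\in\{0,1\}^{\A_a}$, an attackable arc has cost $c_a(x)=c_a+\delta^c_ax_a$ and capacity $f_a(x)=f_a-\delta^f_ax_a$, where $\delta^c_a\ge0$ and $0\le\delta^f_a\le f_a$. Every other arc keeps its cost $c_a$ and capacity $f_a\geq 0$. The defender's value function is
\begin{equation}\label{eq:phi}
\phi(x):=\min\{c(x)^\top y:\ Ty=d,\ 0\le y\le f(x)\}.
\end{equation}
The classical attacker has a budget $\Gamma$ and solves the \emph{budgeted problem}
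\begin{equation}\label{eq:budget}
\max\{\phi(x):\ 1^\top x\le\Gamma,\ x\in\{0,1\}^{\A_a}\}.
\end{equation}
For this and for more general attackers, exact methods impose the optimality condition $\theta\le\phi(x)$ through valid inequalities, where $\theta$ is the defender's cost. The strongest relaxation that such inequalities can give is
\begin{equation}\label{eq:hull}
\HH(\phi):=\operatorname{conv}\{(x,\theta)\in\{0,1\}^{\A_a}\times\mathbb{R}:\ \theta\le\phi(x)\}.
\end{equation}
Linear optimization over $\HH(\phi)$ amounts to the \emph{priced problem} $\max_x\{\phi(x)-\gamma^\top x\}$, in which the attacker pays for each attack.

Zhou, Jiang, and Shen~\cite{ZJS} showed that the location of $\A_a$ alone can force $\phi$ to be supermodular or submodular, and they used both properties to generate cuts. In this paper, we answer the question behind their work: for which attack locations can one compute $\HH(\phi)$, and for which can one solve~\eqref{eq:budget}? We make two assumptions.

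\begin{assumption}[Integer data]
All data in~\eqref{eq:phi} are integers. We write $C$ for the smallest positive integer with $|c_a(x)|\le C$ for all $a$ and $x$.
\end{assumption}
\begin{assumption}[Complete recourse]
Problem~\eqref{eq:phi} is feasible for every $x$.
\end{assumption}
\noindent
We call a problem \emph{tractable} if it can be solved in time polynomial in $C$ and the binary length of the input. Our lower bounds hold even when all data are written in unary.

\subsection{Review of Most Relevant Literature}

The closest work is~\cite{ZJS}, which builds on the theory of substitute and complement arcs of Gale and Politof~\cite{GP} and Granot and Veinott~\cite{GV}. Roughly, $\phi$ is supermodular when the attackable arcs have opposite directions along every path or cycle, and submodular when they have the same direction. In the supermodular case, the Lov\'asz extension~\cite{Lov} describes $\HH(\phi)$. The numerical results of~\cite{ZJS} show the value of the resulting cuts, but that paper does not classify the complexity of~\eqref{eq:budget} or~\eqref{eq:hull}. The set $\HH(\phi)$ also underlies recent cuts for general binary bilevel programs~\cite{VLH}.

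Earlier complexity results restrict the network as a whole. Maximum flow interdiction is strongly NP-hard~\cite{Wood,Phi} and has pseudo-polynomial algorithms on planar networks with one source and one sink~\cite{Phi,Zen}. Maximizing a MinCF value over interval supplies and demands is NP-hard~\cite{HB}. Pan and Schild~\cite{PS} proved that shortest path interdiction is strongly NP-hard on planar networks. Their reduction places decisions at the crossings of a drawing, which is not possible when all attackable arcs lie on one face or at one node.

Classifications by structure are known for constraint satisfaction~\cite{Gro} and for binary optimization~\cite{FMP}. McCormick, Rao, and Rinaldi~\cite{MRR} classified max cut by the location of its positive edges, a question close in spirit to ours. Our formulation combines two known ideas: threshold variables for convex functions of differences~\cite{Hoch,Ish}, and consistent distributions on a tree decomposition~\cite{BM}. Our widths are in the spirit of backdoor treewidth~\cite{GRS}. One of them is essentially torso treewidth, whose relation to rooted grids follows from~\cite{MSW}, as observed in~\cite{HLMR} (see also~\cite{GPW}). To our knowledge, the two classifications below and the hardness of both grids are new.

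\subsection{Preliminary}

For potentials $\pi\in\mathbb{Z}^{\V}$ and an arc $a=(u,v)$, let $\Delta_a\pi:=\pi_v-\pi_u$. Linear programming (LP) duality gives
\begin{equation}\label{eq:dual}
\phi(x)=\max_{\pi\in\mathbb{Z}^{\V}}\{d^\top\pi-E_x(\pi)\},\qquad E_x(\pi):=\sum_{a\in\A}f_a(x)\big(\Delta_a\pi-c_a(x)\big)^+.
\end{equation}
The maximum is attained in $\{0,\ldots,n_vC\}^{\V}$, by a shift of the shortest path labels in an optimal residual network. We call $E_x$ the \emph{energy}.

Paths, cycles, and connectivity ignore arc directions. A \emph{separation} of $\G$ is a pair $(\G_1,\G_2)$ of arc-disjoint subgraphs with union $\G$, and its \emph{order} is the number of shared nodes. A \emph{tangle} of order $\kappa$ is a set $\mathcal{T}$ of separations of order less than $\kappa$ with three properties: it contains $(\G_1,\G_2)$ or $(\G_2,\G_1)$ for each such separation, no three of its first sides have union $\G$, and no first side contains every node~\cite{RS}. A \emph{model} of a graph in $\G$ consists of disjoint connected \emph{branch sets}, one per node, and distinct arcs joining them, one per edge. We use the following two theorems.

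\begin{theorem}[Marx, Seymour, and Wollan~{\cite[1.2]{MSW}}]\label{thm:msw}
For all $1\le h\le g$, there is a number $\kappa_0(h,g)$ with the following property. Let $\mathcal{T}$ be a tangle of order at least $\kappa_0(h,g)$. Let $Y$ be a set of $h$ nodes that is not contained in the first side of any member of $\mathcal{T}$ of order less than $h$. Then there is a model of the $g\times g$ grid such that\\
(i) each of the first $h$ branch sets of the first column contains a node of $Y$;\\
(ii) every member of $\mathcal{T}$ whose first side contains the branch sets of a whole row has order at least $g$.
\end{theorem}

An \emph{extended formulation} of a polyhedron is a linear system whose solution set maps affinely onto that polyhedron.

\begin{theorem}[Kaibel and Weltge~\cite{KW}, strengthening~\cite{FMPTW}]\label{thm:cor}
Every extended formulation of $\operatorname{conv}\{bb^\top:b\in\{0,1\}^r\}$ has at least $1.5^r$ inequalities.
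\end{theorem}

\subsection{Contributions of the Paper}

\begin{enumerate}
\item We characterize the minor-closed classes of attack locations on which $\HH(\phi)$ has a formulation of size polynomial in the network size and $C$ (Theorem~\ref{thm:hull}). They are the classes that can be assembled along a tree from pieces that become supermodular once a few potentials are fixed. The only obstruction is a submodular planar grid.
\item We characterize the minor-closed classes on which the budgeted problem is tractable, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$ (Theorem~\ref{thm:budget}). There are exactly two obstructions: the same submodular grid and a supermodular planar grid.
\item We prove that attacks along one side of a planar network are universal. Every polytope $\operatorname{conv}\{s\in\{0,1\}^n:As=b\}$ is affinely isomorphic to a face of $\HH(\phi)$ for such an instance, whose unary length is polynomial in that of the integer data $(A,b)$ (Proposition~\ref{pps:face}).
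\end{enumerate}

\subsection{Structure of the Paper}

Section~\ref{sec:main} states the two classifications. Section~\ref{sec:easy} gives the algorithms, Section~\ref{sec:hard} gives the lower bounds, and Section~\ref{sec:conclusions} lists open questions. All proofs are in Appendix~\ref{apd:proofs}.

\medskip
\noindent\emph{Notations:} We write $[n]:=\{1,\ldots,n\}$ and $t^+:=\max\{t,0\}$, and we use $\vee$ and $\wedge$ for the componentwise maximum and minimum. For $X\subseteq\V$, $N(X)$ is the set of nodes outside $X$ with a neighbor in $X$, and $\partial X$ is the set of nodes in $X$ with a neighbor outside $X$. We also write $\pi(v)$ for $\pi_v$.

\section{Tractability Conditions in Network Interdiction}\label{sec:main}

As in~\cite{ZJS}, our conditions concern the attack locations and apply to all numerical data.

\begin{definition}
A \emph{pattern} is a pair $(\G,\A_a)$. A \emph{minor} of a pattern is obtained by deleting nodes or arcs, contracting arcs (and discarding loops), declaring attackable arcs non-attackable, reversing non-attackable arcs, or reversing all arcs at once. A class of patterns is \emph{minor-closed} if it contains the minors of its members.
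\end{definition}

The reversals only identify equivalent models. One substitutes $f_a-y_a$ for $y_a$, and the other replaces $d$ by $-d$. Examples of minor-closed classes are the series-parallel patterns in the sense of treewidth at most two, the planar patterns, and the patterns whose attackable arcs can be covered by $w$ nodes.

\subsection{Two Grids and Two Widths}

\begin{definition}
The \emph{face grid} $\FG_k$ is the $k\times k$ grid in which the attackable arcs are the edges of the last column, all directed downward. The \emph{star grid} $\SG_k$ is a non-attackable $k\times k$ grid together with one more node, from which an attackable arc leads to each node of the last column.
\end{definition}

We call a pattern \emph{facial} if it can be drawn without crossings in a square so that the attackable arcs point downward along the right side. We call it \emph{stellar} if it is planar and its attackable arcs have a common tail. The next lemma collects standard facts (cf.~\cite{GP,GV,ZJS}), which we prove in Appendix~\ref{apd:planar} for completeness.

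\begin{lemma}\label{lem:planar}
(i) Every facial pattern is a minor of some $\FG_k$, and on it $\phi$ is submodular for all data.\\
(ii) Every stellar pattern is a minor of some $\SG_k$, and on it $\phi$ is supermodular for all data.
\end{lemma}

The tractable patterns are described by tree decompositions in which the bags may be large. Only the number of nodes whose potentials must be enumerated is bounded.

\begin{definition}\label{def:width}
Let $\sigma\in\{0,1\}$. A \emph{$\sigma$-decomposition} of a pattern is a rooted tree decomposition $(B_t)$ of $\G$, together with sets of \emph{anchors} $Z_t\subseteq B_t$, such that\\
(i) if $t$ is a child of $t'$, then $B_t\cap B_{t'}$ is contained in $Z_t$ and has at most $\sigma$ nodes outside $Z_{t'}$;\\
(ii) every attackable arc with both ends in $B_t$ has at most $\sigma$ ends outside $Z_t$.\\
Its \emph{width} is $\max_t|Z_t|$. We write $\omega_\sigma$ for the minimum width of a $\sigma$-decomposition.
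\end{definition}

We call $\omega_1$ the \emph{supermodular width}, for the following reason. Once the potentials on $Z_t$ are fixed, each attackable arc and each child contributes a function of at most one potential in $B_t$. All other terms of~\eqref{eq:dual} are concave functions of potentials or their differences. The remaining maximization in $B_t$ is therefore supermodular.

\begin{example}
(1) If $w$ nodes cover $\A_a$, then a single bag gives $\omega_1\le w$, for every network and all arc directions.\\
(2) Always $\omega_1\le\omega_0\le\operatorname{tw}(\G)+1$. In particular, $\omega_0\le3$ for series-parallel networks, wherever the attacks are.\\
(3) Take any non-attackable network and a new node $o$. Join $o$ to any number of its nodes through separate series-parallel networks, all of whose arcs are attackable. Then $\omega_1\le3$. Neither the treewidth nor the cover number is bounded, and $\phi$ need not be submodular or supermodular.
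\end{example}

\subsection{Convex Hull of the Optimality Condition}

Our first main result decides when the strongest cuts are available.

\begin{theorem}\label{thm:hull}
Let $\CC$ be a minor-closed class of patterns.\\
(i) If $\CC$ omits some face grid, then $\omega_1$ is bounded on $\CC$. Constructing an extended formulation of $\HH(\phi)$, separating over $\HH(\phi)$, and solving the priced problem are all tractable on $\CC$.\\
(ii) If $\CC$ contains all face grids, then $\omega_1$ is unbounded on $\CC$ and the priced problem is strongly NP-hard on $\CC$. Moreover, for an absolute constant $\varepsilon>0$, there are instances on $\CC$ of arbitrarily large unary length $N$ for which every extended formulation of $\HH(\phi)$ has at least $2^{N^\varepsilon}$ inequalities.
\end{theorem}

\noindent
Thus the two properties studied in~\cite{ZJS} play opposite roles. Supermodularity, applied along a tree, accounts for every class with small formulations. Every other class contains the facial patterns, on which $\phi$ is always submodular.

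\subsection{Budgeted Interdiction}

Our second main result shows that a budget adds exactly one obstruction.

\begin{theorem}\label{thm:budget}
Let $\CC$ be a minor-closed class of patterns.\\
(i) If $\CC$ omits some face grid and some star grid, then $\omega_0$ is bounded on the $2$-connected members of $\CC$, and~\eqref{eq:budget} is tractable on $\CC$.\\
(ii) If $\CC$ contains all face grids, then~\eqref{eq:budget} is strongly NP-hard on $\CC$.\\
(iii) If $\CC$ contains all star grids, then~\eqref{eq:budget} is $\mathrm{W}[1]$-hard on $\CC$ with parameter $\Gamma$, even for unary data.\\
Consequently, if $\mathrm{FPT}\ne\mathrm{W}[1]$, then~\eqref{eq:budget} is tractable on $\CC$ if and only if $\CC$ omits a grid of each kind.
\end{theorem}

\noindent
The lower bounds in both theorems hold with attacks on costs alone, and also with attacks on capacities alone. Appendix~\ref{apd:main} derives the theorems from the propositions of the next two sections.

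\begin{remark}
The model of~\cite{ZJS} has constraints $Ty\ge d$ and also allows attacks that raise $d_v$ by $\delta_v$. It reduces to~\eqref{eq:phi} by adding a ground node $o$. Zero-cost arcs $(v,o)$ of large capacity absorb the slack. An attackable node $v$ gets demand $d_v+\delta_v$ and a zero-cost arc $(o,v)$ of capacity $\delta_v$, which the attack removes. Making $o$ an anchor of every bag raises $\omega_1$ by at most one. Conversely, $Ty\ge d$ forces $Ty=d$ when $1^\top d=0$. Hence Theorem~\ref{thm:hull} holds unchanged for that model, with all three types of attacks at once. In Theorem~\ref{thm:budget}, the ground node and its arcs must be counted as part of the pattern.
\end{remark}

\begin{remark}
The dependence on $C$ in Theorem~\ref{thm:hull} cannot be removed unless $\mathrm{P}=\mathrm{NP}$. A directed cycle with unit capacities realizes $\phi(x)=\min\{0,\delta^\top x-b\}$, and the priced problem with $\gamma=\delta/2$ decides \textsc{Subset Sum}.
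\end{remark}

\section{Decomposition and Solution Algorithms}\label{sec:easy}

\subsection{Finding a Decomposition}

Proposition~\ref{pps:structure} turns the absence of the grids into a decomposition. The proof is in Appendix~\ref{apd:structure}.

\begin{proposition}\label{pps:structure}
For every $k\ge2$, there are a number $w$ and a polynomial-time algorithm that finds\\
(i) a $1$-decomposition of width at most $w$ for every pattern without an $\FG_k$ minor;\\
(ii) a $0$-decomposition of width at most $w$ for every $2$-connected pattern with neither an $\FG_k$ minor nor an $\SG_k$ minor.
\end{proposition}

A bag contained in its parent can be removed, with its children attached to the parent. This preserves Definition~\ref{def:width}, so we may assume that every decomposition has at most $n_v+1$ bags.

\subsection{A Formulation of the Convex Hull}

Fix a $1$-decomposition, and let $L:=n_vC$ and $\Pi:=\{0,\ldots,L\}$. Assign each node $v$ to a bag $t(v)$ containing it, and each arc $a$ to a bag $t(a)$ containing its ends. For $z\in\Pi^{Z_t}$, $v\in B_t$, and $i\in\Pi$, we introduce nonnegative variables $\mu_t(z)$ and $\mu_{t,v}(z,i)$. The first is the probability that the anchors have potentials $z$. The second is the probability that, in addition, $\pi_v=i$. We require
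\begin{subequations}\label{eq:LP}
\begin{equation}\label{eq:LP1}
\sum_z\mu_t(z)=1,\qquad\sum_i\mu_{t,v}(z,i)=\mu_t(z),\qquad\mu_{t,v}(z,i)=0\ \text{ if }v\in Z_t,\ i\ne z_v.
\end{equation}
If $S\subseteq B_t$ has at most one node outside $Z_t$, then sums of these variables define a distribution $\mu_t^S$ on $\Pi^S$. For adjacent bags $t$ and $t'$, we require
\begin{equation}\label{eq:LP2}
\mu_t^S=\mu_{t'}^S,\qquad S=B_t\cap B_{t'}.
\end{equation}
For an attackable arc $a=(u,v)$, we introduce $\nu_a(i,j,\xi)\ge0$ for $i,j\in\Pi$ and $\xi\in\{0,1\}$, with
\begin{equation}\label{eq:LP3}
\begin{gathered}
\sum_\xi\nu_a(i,j,\xi)=\mu_{t(a)}^{\{u,v\}}(i,j),\qquad x_a=\sum_{i,j}\nu_a(i,j,1),\\
\eta_a=\sum_{i,j,\xi}(f_a-\delta^f_a\xi)(j-i-c_a-\delta^c_a\xi)^+\,\nu_a(i,j,\xi).
\end{gathered}
\end{equation}
For a non-attackable arc $a=(u,v)$ with $t=t(a)$, we require
\begin{equation}\label{eq:LP4}
\eta_a\ge f_a\sum_z\sum_{i=1}^{L+C}\Big(\sum_{j\ge i+c_a}\mu_{t,v}(z,j)-\sum_{j\ge i}\mu_{t,u}(z,j)\Big)^+,
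\end{equation}
which is linearized with one variable for each positive part. Finally, we require
\begin{equation}\label{eq:LP5}
\theta\le\sum_vd_v\sum_{z,i}i\,\mu_{t(v),v}(z,i)-\sum_a\eta_a.
\end{equation}
\end{subequations}

\begin{proposition}\label{pps:LP}
The projection of~\eqref{eq:LP} onto $(x,\theta)$ is $\HH(\phi)$. For width $w$, the system has $O\big((n_v^2+n_a)(L+1)^{w+2}\big)$ variables and constraints.
\end{proposition}

\noindent
The proof in Appendix~\ref{apd:LP} rounds a feasible point to a random attack, using one threshold per bag.

\subsection{Incorporation of the Budget}

A budget couples all attack decisions, so threshold rounding no longer applies. In a $0$-decomposition, however, these decisions interact with a bag only through its anchors. This permits dynamic programming, as shown in Appendix~\ref{apd:DP}.

\begin{proposition}\label{pps:DP}
Suppose that each block of $\G$ is given with a $0$-decomposition of width at most $w$. Then~\eqref{eq:budget} can be solved in time $(L+1)^{O(w)}$ times a polynomial in the input length.
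\end{proposition}

\section{Hardness under Submodularity and Supermodularity}\label{sec:hard}

All instances in this section have $d=0$. Thus complete recourse holds and $\phi(x)=-\min_\pi E_x(\pi)$. We describe a network by its energy. For an integer $f\ge0$, a term $f(\pi_v-\pi_u-c)^+$ stands for a non-attackable arc $(u,v)$, and an absolute value stands for two arcs. A \emph{guard of weight $U$} for the inequality $\pi_v-\pi_u\le c$ is the term $U(\pi_v-\pi_u-c)^+$. All terms are nonnegative, and a violated guard contributes at least $U$.

Both reductions start from a system of separable equations
\begin{equation}\label{eq:system}
\sum_{j=1}^n\tau_{\ell j}(s_j)=0\quad\forall\ell\in[m],\qquad s\in\{0,\ldots,q\}^n,
\end{equation}
where $q\ge1$ and the $\tau_{\ell j}$ are arbitrary integer tables. By adding a trivial equation, we assume $\tau_{1j}\equiv0$ for all $j$. Let
\[
\alpha:=1+\sum_j\max_{\ell,h}|\tau_{\ell j}(h)|,\qquad D:=4\alpha,\qquad K:=7D(m+1).
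\]

\subsection{A Planar Core without Attackable Arcs}

We give each equation a column of a grid and each variable a band of rows. The difficulty is that a variable is controlled from the boundary only, yet it must act on every column. We let $s_j$ displace the rows of its band in alternating directions, inside a wedge that narrows away from the boundary. These large displacements cancel along each column. The small offsets $\tau_{\ell j}(s_j)$ remain and add up.

Formally, the \emph{core} has nodes $(j,i,\ell)$ for $j\in[n]$, $-m\le i\le m$, and $\ell\in[m+1]$. Its rows $(j,i)$ are ordered lexicographically from top to bottom, and $\ell$ is the column. The rows with first index $j$ form \emph{band} $j$. The nodes $p_{j,i}:=(j,i,m+1)$ are the \emph{ports}. Define the profile
\[
u(j,i,\ell):=(-1)^iD(\ell-|i|)^+\quad(\ell\le m),\qquad u(p_{j,i}):=(-1)^iK.
\]
We use three kinds of grid edges.
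\begin{itemize}
\item A \emph{rung} joins consecutive rows $i,i'$ of one band in a column $\ell$ with $\max\{|i|,|i'|\}\le\ell\le m$. It is oriented from the odd row to the even row.
\item A \emph{rail} joins $(j,i,\ell)$ and $(j,i,\ell+1)$, where $|i|\le\ell\le m$. It is oriented toward the port if $i$ is even and away from the port if $i$ is odd.
\item The \emph{rigid edges} are the other vertical edges in columns $1,\ldots,m$, together with the horizontal edges between these columns in the top row and in the bottom row of the whole grid.
\end{itemize}
For every rung or rail $e$, the number $\lambda_e:=\Delta_eu$ is a positive multiple of $D$. The profile vanishes at both ends of every rigid edge.

Each rung determines a directed \emph{hairpin}. This path starts at the port of the odd row, follows rails to the rung, crosses it, and follows rails to the port of the even row. Let $n_e$ be the number of hairpins through $e$, so that $n_e=1$ for a rung. For the rung between rows $0$ and $1$ of band $j$ in column $\ell$, let $t_e(h):=\lambda_eh+\tau_{\ell j}(h)$. For every other rung, let $t_e(h):=\lambda_eh$. The core has energy $\Ecore(\pi):=\sum_eg_e(\Delta_e\pi)$, where
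\begin{equation}\label{eq:g}
g_e(t):=\begin{cases}
|t-t_e(0)|+2\sum_{h=1}^q\big(t-t_e(h)\big)^+&\text{if $e$ is a rung},\\[2pt]
2n_e\sum_{h=1}^q\big(t-\lambda_e(h-\tfrac12)\big)^+&\text{if $e$ is a rail},\\[2pt]
|t|&\text{if $e$ is rigid}.
\end{cases}
\end{equation}
We say that $\pi$ \emph{encodes} $s\in\{0,\ldots,q\}^n$ if, in each band $j$, the number $\pi(p_{j,i})-(-1)^iKs_j$ does not depend on $i$.

\begin{proposition}\label{pps:core}
There are integer tables $\psi_j$, with magnitude and computation time polynomial in $m,n,q,\alpha$, such that the following hold.\\
(i) If $\pi$ encodes $s$, then $\Ecore(\pi)\ge\sum_j\psi_j(s_j)$, with equality only if $s$ solves~\eqref{eq:system}.\\
(ii) If $s$ solves~\eqref{eq:system}, then equality holds for some $\pi$ with $\pi(p_{j,i})=(-1)^iKs_j$ at the ports and $|\pi|\le qK/7$ at all other nodes.
\end{proposition}

\noindent
The proof is in Appendix~\ref{apd:core}. It remains to force the ports to encode some $s$ and to cancel the tables $\psi_j$. In both constructions, we let $\Psi:=\max_{j,h}|\psi_j(h)|$ and $U:=n\Psi+1$.

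\subsection{Attacks along One Face}\label{sec:face}

Let $q=1$ and $Q:=K/7$. We add the following to the core.
\begin{enumerate}
\item For $j\in[n]$ and $-m<i\le m$, we add an attackable arc $a=a_{j,i}$ from $p_{j,i-1}$ to $p_{j,i}$, with $f_a=2U$ and $\delta^c_a=2K$. Its cost $c_a$ is $0$ for even $i$ and $-2K$ for odd $i$. We also add the term $U(c_a+2K-\Delta_a\pi)^+$.
\item We add guards of weight $U$, within each band, for
\begin{equation}\label{eq:faceguard}
-Q\le(-1)^i\big(\pi(p_{j,i})-\pi(j,i,m)\big)\le K+Q,\qquad|\pi(j,i,m)-\pi(j,i-1,m)|\le2Q.
\end{equation}
\item For each $j$ and $a=a_{j,0}$, we add the \emph{correction}
\[
(\Psi-\psi_j(0))(1-\Delta_a\pi)^++(\Psi-\psi_j(1))(\Delta_a\pi+1-2K)^+.
\]
\end{enumerate}
Every arc joins neighboring grid nodes, so the pattern is facial. For $s\in\{0,1\}^n$, let $x(s)$ be the attack that has value $s_j$ on $a_{j,i}$ for even $i$ and value $1-s_j$ for odd $i$. Note that $1^\top x(s)=nm$.

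\begin{proposition}\label{pps:face}
Every attack $x$ satisfies
\begin{equation}\label{eq:face}
\phi(x)\le2KU(1^\top x-2nm)-n\Psi,
\end{equation}
with equality if and only if $x=x(s)$ for a solution $s$ of~\eqref{eq:system}. Hence the convex hull of the solutions is affinely isomorphic to a face of $\HH(\phi)$. The same holds for a facial instance with attacks on capacities only.
\end{proposition}

\noindent
The proof is in Appendix~\ref{apd:face}.

\subsection{Attacks at One Node}\label{sec:star}

On a stellar pattern, supermodularity prevents attacks alone from tying an upward displacement to a downward one. We use the budget to do so. Let $q$ be arbitrary and $\Lambda:=Kq$. Add a node $o$ to the core and normalize $\pi_o=0$. There are $J:=2nm$ pairs of consecutive ports within bands. For the $k$th pair, let $p_k^+$ be the port of the even row and $p_k^-$ that of the odd row. Set
\[
\Gamma:=2^J-1,\qquad U':=2JU\Lambda+n\Psi+1,\qquad R_k:=3^{k-1}U'.
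\]
For each $k\in[J]$, we add a \emph{selector}. It has nodes $v_{k,h}$ and $v'_{k,h}$ for $0\le h\le q$, and the following arcs.
\begin{enumerate}
\item For each $h$, we add $2^{k-1}$ parallel attackable arcs from $o$ to $v'_{k,h}$, each with $f_a=R_k$, $c_a=-\Lambda$, and $\delta^c_a=\Lambda$. We also add the term $R_k(-\pi(v'_{k,h}))^+$.
\item We add guards of weight $U'$ for
\begin{equation}\label{eq:starguard}
\begin{gathered}
\pi(v_{k,h})\ge\pi(v'_{k,h}),\qquad|\pi(v_{k,h})-\pi(v_{k,h-1})|\le K,\\
\pi(p_k^-)\ge\pi(v_{k,0}),\qquad\pi(p_k^+)\ge\pi(v_{k,q})+\Lambda.
\end{gathered}
\end{equation}
\item We add the \emph{port terms} $U(\pi(p_k^+)+\Lambda)^++U(\pi(p_k^-)+\Lambda)^+$.
\end{enumerate}
For one selector $k$ of each band $j$, we further add the \emph{correction} $\sum_h(\Psi-\psi_j(h))(\pi(v'_{k,h})+1)^+$.

The pattern is stellar. To see this, draw the path $p_k^-,v_{k,0},\ldots,v_{k,q},p_k^+$ in the port column, each $v'_{k,h}$ to the right of $v_{k,h}$, and $o$ to the right of everything.

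\begin{proposition}\label{pps:star}
Let $E^*:=q\Lambda\sum_kR_k+2JU\Lambda+n\Psi$. There is an attack $x$ with $1^\top x\le\Gamma$ and $\phi(x)\ge-E^*$ if and only if~\eqref{eq:system} has a solution. The same holds for a stellar instance with attacks on capacities only.
\end{proposition}

\noindent
The proof is in Appendix~\ref{apd:star}. The instance has unary length $2^{O(nm)}(q\alpha)^{O(1)}$, and $\Gamma$ depends only on $n$ and $m$.

\begin{remark}
Negative costs are not essential to either construction. Since $d=0$, adding potential differences to the costs does not change $\phi$. The attackable arcs form a forest up to identical parallel copies, so their costs can be made zero in this way. Substituting $f_a-y_a$ for $y_a$ on each remaining arc of negative cost then changes $d$ and shifts $\phi$ by a constant.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For minor-closed classes of attack locations, two planar grids determine the complexity of MinCF interdiction. The submodular face grid is the only obstruction to a small formulation of the optimality condition. Together with the supermodular star grid, it forms the complete list of obstructions for the budgeted problem, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$.

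Three questions remain. We do not know whether the budgeted problem on stellar patterns is strongly NP-hard. Our lower bounds use general capacities, so the classification for a shortest path defender may differ. Finally, Proposition~\ref{pps:structure} inherits large constants from the grid theorem. The size of~\eqref{eq:LP} depends only on the width of the decomposition supplied, and its computational performance for small widths remains to be tested.

\clearpage
\begin{appendices}
\section{Proofs}\label{apd:proofs}

\subsection{Proof of Lemma~\ref{lem:planar}}\label{apd:planar}
\begin{proof}
(i) Redraw the pattern with disjoint boxes for the nodes and disjoint axis-parallel polygonal paths for the arcs. Use rational coordinates, and keep the attackable arcs on the right side of the square. A sufficiently fine grid contains all these boxes and paths. Contract each box and all but one edge of each path, and delete everything else. After adjusting the status and direction of the non-attackable arcs, we obtain the pattern as a minor of a face grid.

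For submodularity, let $y'$ and $y''$ be optimal flows for attacks $x'$ and $x''$. Decompose $y''-y'$ into cycle flows that agree with it in sign on every arc. Each cycle encloses a region inside the square, so it traverses its attackable arcs either all forward or all backward. Let $\bar y$ be the sum of the cycle flows of the first kind. The flows $y'+\bar y$ and $y''-\bar y$ lie between $y'$ and $y''$ on every arc. On attackable arcs, they equal $y'\vee y''$ and $y'\wedge y''$, respectively. They are therefore feasible for $x'\wedge x''$ and $x'\vee x''$, respectively. On each attackable arc, the larger flow now pays the smaller cost. Hence $\phi(x'\wedge x'')+\phi(x'\vee x'')\le\phi(x')+\phi(x'')$.

(ii) Let $o$ be the common tail. Remove a small disc around $o$ from a drawing on the sphere. Redraw the rest in a square so that the arcs incident to $o$ end at distinct points of the right side. Proceed as in (i), continuing these arcs to the extra node of the star grid and keeping the last arc of each.

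For supermodularity, fix $\pi_o=0$. A convex function of a difference is submodular. The term $f_a(x)(\pi_v-c_a(x))^+$ of an attackable arc $(o,v)$ is also submodular, because its increments in $\pi_v$ do not increase with $x_a$. Thus the objective in~\eqref{eq:dual} is supermodular in $(x,\pi)$. Maximization over $\pi$ preserves supermodularity~\cite[Theorem 2.7.6]{Top}.
\end{proof}

\subsection{Proof of Proposition~\ref{pps:structure}}\label{apd:structure}

Let $m:=32k^3$ and $g:=4m(k+1)+1$. Choose $\kappa>g$ with $\kappa\ge\kappa_0(h,g)$ for all $h\in[g]$. We prove the proposition with $w=6\kappa$, taking $\sigma=1$ in case (i) and $\sigma=0$ in case (ii). The main step constructs one bag.

\begin{lemma}\label{lem:local}
Under the respective hypothesis, for every $W\subseteq\V$ with $|W|\le3\kappa$, one can find in polynomial time sets $W\subseteq Z\subseteq B\subseteq\V$ with $|Z|\le6\kappa$ such that\\
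(a) each component of $\G-B$ has fewer than $3\kappa$ neighbors, of which at most $\sigma$ are outside $Z$;\\
(b) each attackable arc with both ends in $B$ has at most $\sigma$ ends outside $Z$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{pps:structure}]
We recursively process nonempty sets $Y$ with $|N(Y)|<3\kappa$, starting with $Y=\V$. Choose $v\in Y$ and apply Lemma~\ref{lem:local} to $W=N(Y)\cup\{v\}$ in the whole network. Create the bag $B\cap(Y\cup N(Y))$ with anchors $Z\cap(Y\cup N(Y))$. Its children arise from the components $Y'$ of $\G-B$ that lie in $Y$. A child shares exactly $N(Y')$ with its parent, and these nodes are anchors of the child. The result is a tree decomposition, and (a) and (b) give the remaining requirements of Definition~\ref{def:width}. Each step uses a new node $v$, so there are at most $n_v$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
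If $n_v\le3\kappa$, take $B=Z=\V$. Otherwise, enlarge $W$ to exactly $3\kappa$ nodes.

Suppose that some separation of order less than $\kappa$ has at least $\kappa$ nodes of $W$ on each side. Let $S$ be its set of shared nodes, and take $B=Z=W\cup S$. A component of $\G-B$ lies on one side, so it has at most $2\kappa+|S|<3\kappa$ neighbors. To find such a separation, enumerate $S$ and distribute the at most $3\kappa$ components of $\G-S$ that meet $W$ in all ways.

From now on, assume that there is no such separation. Then the separations of order less than $\kappa$ whose first side has fewer than $\kappa$ nodes of $W$ form a tangle $\mathcal{T}$.

\medskip\noindent\textbf{Step 1: The matroid of the tangle.}
This construction is due to Robertson and Seymour~\cite{RS}. Call $X\subseteq\V$ \emph{small} if $|\partial X|<\kappa$ and $|X\cap W|<\kappa$. If $X$ and $X'$ are small, then more than $\kappa$ nodes of $W$ lie outside their union. Hence
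\begin{equation}\label{eq:union}
X\cup X'\text{ is small whenever }|\partial(X\cup X')|<\kappa.
\end{equation}
Let $r(Y)$ be the minimum of $|\partial X|$ over all small $X\supseteq Y$, and let $r(Y)=\kappa$ if there is none. The function $r$ is monotone, $r(\emptyset)=0$, and $r(\{v\})\le1$. The function $|\partial X|$ is submodular. Together with~\eqref{eq:union}, this gives the submodular inequality for $r$ on two sets of value less than $\kappa$. If one value equals $\kappa$, monotonicity gives it. Thus $r$ is the rank function of a matroid of rank $\kappa$.

To compute $r(Y)$, enumerate the sets $S$ with $|S|<\kappa$. For each, test whether the union of $S$ and the components of $\G-S$ that meet $Y$ is small. We also note that every nonempty independent set of at most $g$ nodes satisfies the hypothesis of Theorem~\ref{thm:msw}.

Call a small set $X$ \emph{tight} if $|\partial X|=r(X)$. We need two facts.
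\begin{itemize}
\item Every flat of rank less than $\kappa$ is tight. A small superset attaining its rank has the same rank, and so equals the flat.
\item If $X$ is tight, then $\partial X$ is independent. Take a small $X'\supseteq\partial X$ with $|\partial X'|=r(\partial X)$. Then $\partial(X\cup X')\subseteq\partial X'$, so~\eqref{eq:union} gives $|\partial X|=r(X)\le r(\partial X)$.
\end{itemize}
Choose greedily a maximal matching $M\subseteq\A_a$ whose set of ends is independent.

\medskip\noindent\textbf{Step 2: We have $|M|<m$.}
Otherwise, apply Theorem~\ref{thm:msw} to the ends of $m$ arcs of $M$. These ends lie in distinct branch sets of the first column. Contract the branch sets, and contract the first column into the second. This gives a $g\times(g-1)$ grid with $m$ additional disjoint attackable arcs, all having their ends in one boundary column. Declare all other arcs non-attackable. Each of the $m$ arcs spans an interval of rows.

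We claim that we can obtain $2k$ such arcs with pairwise disjoint intervals. If there are not already $2k$, then fewer than $2k$ points meet all the intervals. Thus $16k^2$ intervals share a point. By the Erd\H{o}s--Szekeres theorem, $4k$ of these have upper ends in rows $a_1<\cdots<a_{4k}$ and lower ends in rows $b_1,\ldots,b_{4k}$ that form a monotone sequence. Every $b_i$ exceeds $a_{4k}$. For $i\in[2k]$, the segments of the boundary column between rows $b_{2i-1}$ and $b_{2i}$ are pairwise disjoint. Contract each segment together with one of its two arcs, and delete the rest of the grid below row $a_{4k}$. We obtain attackable arcs between rows $a_{2i-1}$ and $a_{2i}$, as claimed.

At least $k-1$ of these $2k$ arcs point in the same direction. Split the rows into $k$ consecutive groups so that these $k-1$ arcs join consecutive groups, and contract each column within each group. After deleting surplus columns and arcs, and reflecting the drawing if necessary, we obtain $\FG_k$. This is a contradiction.

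\medskip\noindent\textbf{Step 3: The flats above $M$.}
Let $X_0$ be the closure of the ends of $M$. Its rank is $\rho:=2|M|\le2m-2$. Let $X_1,X_2,\ldots$ be the flats of rank $\rho+1$ that contain $X_0$. All these flats are tight, and the sets $X_i\setminus X_0$ partition $\V\setminus X_0$. By the maximality of $M$, both ends of each attackable arc lie in a common $X_i$.

We have $\partial X_i\cap X_0\subseteq\partial X_0$. With $\epsilon_i:=|\partial X_0\setminus\partial X_i|$, it follows that $|\partial X_i\setminus X_0|=\epsilon_i+1$. Each node of $\partial X_0$ has a neighbor outside $X_0$, and this neighbor lies in only one $X_i$. The node therefore belongs to all but at most one of the sets $\partial X_i$. Hence $\sum_i\epsilon_i\le\rho$. Call $i$ \emph{regular} if $\epsilon_i=0$. In that case, $\partial X_i=\partial X_0\cup\{v_i\}$ for a node $v_i\in X_i\setminus X_0$.

\medskip\noindent\textbf{Step 4: The case $\sigma=1$.}
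Let
\[
Z:=W\cup\partial X_0\cup\bigcup_{i\text{ not regular}}\partial X_i,\qquad B:=Z\cup\{v_i:i\text{ regular}\}.
\]
Then $|Z|\le3\kappa+3\rho$, which is at most $6\kappa$. Each $X_i$ contains at most one node of $B\setminus Z$, which proves (b). A component of $\G-B$ meets some $X_i$ and avoids $\partial X_i$. Its neighbors therefore lie in $B\cap X_i\subseteq(W\cap X_i)\cup\partial X_0\cup\partial X_i$. This set has fewer than $3\kappa$ nodes, and at most one of them is outside $Z$. This proves (a).

\medskip\noindent\textbf{Step 5: The case $\sigma=0$.}
Let $Y$ be the set of ends of attackable arcs. If $r(Y)<g$, then its closure $X$ is tight. Take $Z:=W\cup\partial X$ and $B:=Z\cup(\V\setminus X)$. The neighbors of each component of $\G-B$, and all ends of attackable arcs that lie in $B$, belong to $(W\cap X)\cup\partial X\subseteq Z$. This proves (a) and (b).

It remains to show that $r(Y)\ge g$ forces an $\SG_k$ minor. Adding one flat $X_i$ to a superset of $X_0$ raises the rank by at most one, and at most $\rho$ indices are not regular. Since $g>2\rho+4mk$, there is a set $I$ of $4mk$ regular indices such that each $X_i\setminus X_0$ with $i\in I$ meets $Y$ and
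\[
X:=\bigcup_{i\in I}X_i\quad\text{has rank}\quad\rho+|I|<g.
\]
The boundary of each partial union lies in $\partial X_0\cup\{v_i:i\in I\}$, a set of $\rho+|I|$ nodes. By~\eqref{eq:union}, $X$ is small. Hence $X$ is tight, and $\partial X=\partial X_0\cup\{v_i:i\in I\}$ is independent.

Fix $i\in I$. The subgraph induced by $X_i\setminus X_0$ is connected, since a component without $v_i$ could be added to the flat $X_0$ without raising its rank. Choose an attackable arc with an end in $X_i\setminus X_0$. Both of its ends lie in $X_i$. By $2$-connectivity, there are two disjoint paths from its ends to $\V\setminus X_i$. Stop each path at its first node in $\partial X_i$. If neither stops at $v_i$, follow a path in $X_i\setminus X_0$ from $v_i$ until it first meets one of them, and reroute that one to $v_i$. Together with the arc, we obtain a path $P_i$ from $v_i$ to $\partial X_0$. It contains an attackable arc, and all its nodes except the last lie in $X_i\setminus X_0$. Since $|I|>2\rho k$, some $k$ of these paths end at the same node $o$ and traverse their chosen arcs in the same direction.

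Apply Theorem~\ref{thm:msw} to $\partial X$. The first $|\partial X|$ branch sets of the first column each contain exactly one node of $\partial X$. The other branch sets together induce a connected subgraph that avoids $\partial X$ and contains the last row. This subgraph lies outside $X$, by Theorem~\ref{thm:msw}(ii) and $|\partial X|<g$.

For each of the $k$ selected indices, there is a path from a branch set in the second column to $v_i$ through the branch set of $v_i$. This path meets $X$ only at $v_i$, because it can enter $X$ only through $\partial X$. Continue it along $P_i$ to $o$. We obtain $k$ paths from $o$ to distinct rows of the second column. They are disjoint except at $o$, and their interiors avoid columns $2,\ldots,g$. Contract each path to its attackable arc, and group the rows as in Step 2, with one of these rows in each group. After reversing all arcs if necessary, we obtain $\SG_k$, a contradiction.
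\end{proof}

\subsection{Proof of Proposition~\ref{pps:LP}}\label{apd:LP}
\begin{proof}
The size bound follows by counting, since there are at most $n_v+1$ bags. We use the identity
\begin{equation}\label{eq:layers}
(\pi_v-\pi_u-c_a)^+=\big|\{i\in[L+C]:\ \pi_v\ge i+c_a,\ \pi_u<i\}\big|,\qquad\pi_u,\pi_v\in\Pi.
\end{equation}

Given a binary $x$, take an optimal $\pi\in\Pi^{\V}$ in~\eqref{eq:dual}. Let $\mu$ and $\nu$ be the corresponding indicator vectors, and let $\eta_a$ be the energy of arc $a$. By~\eqref{eq:layers}, this satisfies~\eqref{eq:LP} for every $\theta\le\phi(x)$. Thus the projection contains $\HH(\phi)$.

Conversely, take a feasible point of~\eqref{eq:LP}. For each bag $t$, define a random potential on $B_t$ as follows. Draw $z$ from $\mu_t$, draw $\zeta$ uniformly from $(0,1]$, and set
\[
\pi_v:=\max\Big\{i\in\Pi:\ \sum_{j\ge i}\mu_{t,v}(z,j)\ge\zeta\,\mu_t(z)\Big\}\qquad\forall v\in B_t.
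\]
The pair $(z,\pi_v)$ has distribution $\mu_{t,v}$. Hence every set $S\subseteq B_t$ with $|S\setminus Z_t|\le1$ has marginal $\mu_t^S$. By~\eqref{eq:LP2}, adjacent bags have the same marginal on their intersection. Sample the bags from the root down, each conditionally on the nodes it shares with its parent. This gives a random $\pi\in\Pi^{\V}$ that has the above distribution on every bag.

For each attackable arc $a=(u,v)$, draw $\xi_a$ from $\nu_a$ conditionally on $(\pi_u,\pi_v)$. By~\eqref{eq:LP3}, we have $\mathbb{E}[\xi]=x$, and the expected energy of $a$ is $\eta_a$.

Now let $a=(u,v)$ be non-attackable. Given $z$, the events $\{\pi_v\ge i+c_a\}$ and $\{\pi_u\ge i\}$ are nested, because each corresponds to an initial interval of values of $\zeta$. The probability that $z$ is drawn, the first event occurs, and the second does not is therefore the positive part in~\eqref{eq:LP4}. By~\eqref{eq:layers}, the expected energy of $a$ is at most $\eta_a$.

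Combining these facts with~\eqref{eq:LP5} and~\eqref{eq:dual} gives $\theta\le\mathbb{E}[d^\top\pi-E_\xi(\pi)]\le\mathbb{E}[\phi(\xi)]$. Since $\mathbb{E}[\xi]=x$, we conclude that $(x,\theta)\in\HH(\phi)$.
\end{proof}

\subsection{Proof of Proposition~\ref{pps:DP}}\label{apd:DP}
\begin{proof}
We may assume $\Gamma\le n_a$. Fix an integer vector $y^0$ with $Ty^0=d$. A vector is a circulation if and only if its restriction to each block is a circulation. Hence $\phi$ is the sum of the value functions of the blocks, with the demands of each block given by the restriction of $y^0$. It suffices to solve each block for every budget $b\le\Gamma$ and to combine the results by the knapsack recursion.

Within a block, assign nodes and arcs to bags as in Section~\ref{sec:easy}. For a bag $t$, consider the terms of~\eqref{eq:dual} assigned to $t$ and its descendants. Let $\mathrm{val}(t,z,b)$ be their maximum sum over all potentials in $\Pi$ that equal $z$ on $Z_t$ and all choices of at most $b$ attacks on these arcs.

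For fixed $z$, Definition~\ref{def:width} with $\sigma=0$ splits this maximization into parts that interact only through the budget. Each child contributes the best entry of its table that agrees with $z$ on the shared nodes. Each attackable arc assigned to $t$ contributes one of two known values. The remaining terms do not involve $x$. Maximizing them over the potentials of $B_t\setminus Z_t$ is an LP with a totally unimodular matrix and an integer right-hand side. The knapsack recursion combines these parts. We compute the tables from the leaves up and recover an optimal attack by backtracking.
\end{proof}

\subsection{Proof of Proposition~\ref{pps:core}}\label{apd:core}
\begin{proof}
For a rung or rail $e$ and $h\in\{0,\ldots,q\}$, consider the convex function $t\mapsto g_e(t)-2n_eht$.

If $e$ is a rung, then $t_e(0)<\cdots<t_e(q)$, because $\lambda_e\ge4\alpha$. The function has slope $-1$ just left of $t_e(h)$ and slope $+1$ just right of it. Its unique minimizer is therefore $t_e(h)$.

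If $e$ is a rail, then the function has slope zero on $[\lambda_e(h-\frac12),\lambda_e(h+\frac12)]$. Every point of this interval is therefore a minimizer.

Let $\mathcal{E}_j$ be the set of rungs and rails of band $j$, and define
\[
\psi_j(h):=4m(m+1)Kh^2+\sum_{e\in\mathcal{E}_j}\min_t\{g_e(t)-2n_eht\}.
\]
All breakpoints in~\eqref{eq:g} are integers. Thus the $\psi_j(h)$ are integers of polynomial magnitude, computable in polynomial time.

(i) A band has $2\ell$ rungs in column $\ell$, and hence $m(m+1)$ hairpins. Since $\pi$ encodes $s$, the potential increases by $2Ks_j$ along each hairpin of band $j$. Therefore $\sum_{e\in\mathcal{E}_j}n_e\Delta_e\pi=2m(m+1)Ks_j$, and
\[
\Ecore(\pi)=\sum_j\Big(4m(m+1)Ks_j^2+\sum_{e\in\mathcal{E}_j}\big(g_e(\Delta_e\pi)-2n_es_j\Delta_e\pi\big)\Big)+\sum_{e\text{ rigid}}|\Delta_e\pi|\ \ge\ \sum_j\psi_j(s_j).
\]
Equality forces $\Delta_e\pi=t_e(s_j)$ on each rung of band $j$ and $\Delta_e\pi=0$ on each rigid edge. Sum the potential drops down a column $\ell\le m$. Within band $j$, the contributions $\pm\lambda_es_j$ telescope to $s_j\big(u(j,-m,\ell)-u(j,m,\ell)\big)=0$. The rung between rows $0$ and $1$ points upward and contributes the additional drop $\tau_{\ell j}(s_j)$. The total drop is thus $\sum_j\tau_{\ell j}(s_j)$. The top and bottom rows are rigid, so this total is the same in all columns. It is zero in column $1$. Hence $s$ solves~\eqref{eq:system}.

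(ii) Set $\pi(p_{j,i}):=(-1)^iKs_j$, and for $\ell\le m$ set
\[
\pi(j,i,\ell):=s_ju(j,i,\ell)-\sum_{j'<j}\tau_{\ell j'}(s_{j'})-\begin{cases}\tau_{\ell j}(s_j)&\text{if }i\ge1,\\0&\text{if }i\le0.\end{cases}
\]
Each rung of band $j$ has difference $t_e(s_j)$, and each vertical rigid edge has difference zero. In columns $1,\ldots,m$, the top row has potential zero, and so does the bottom row by~\eqref{eq:system}. On a rail of band $j$, we have $|\Delta_e\pi-\lambda_es_j|\le2\alpha\le\lambda_e/2$. Every term in the display in (i) is therefore at its minimum. Finally, $|\pi|\le qDm+\alpha\le qK/7$ away from the ports.
\end{proof}

\subsection{Proof of Proposition~\ref{pps:face}}\label{apd:face}
\begin{proof}
For an attackable arc $a$, let $z_a:=\Delta_a\pi-c_a-2Kx_a$. The arc and the term added with it contribute
\begin{equation}\label{eq:pin}
2Uz_a^++U\big(2K(1-x_a)-z_a\big)^+\ \ge\ U|z_a|+2KU(1-x_a),
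\end{equation}
with equality if $z_a=0$. Let $\bar E:=E_x(\pi)-2KU(2nm-1^\top x)$. To prove~\eqref{eq:face}, we show that $\bar E\ge n\Psi$ for every integer $\pi$.

If some $z_a\ne0$ or some guard is violated, then $\bar E\ge U>n\Psi$. Assume otherwise. For $a=a_{j,i}$, we then have $\Delta_a\pi=(-1)^i\,2K\xi_{j,i}$, where $\xi_{j,i}:=x_a$ for even $i$ and $\xi_{j,i}:=1-x_a$ for odd $i$. For $|i|<m$, rows $i-1$ and $i+1$ have the same parity, so~\eqref{eq:faceguard} gives
\[
2K|\xi_{j,i+1}-\xi_{j,i}|=|\pi(p_{j,i+1})-\pi(p_{j,i-1})|\le(K+2Q)+4Q<2K.
\]
Thus all $\xi_{j,i}$ in band $j$ have a common value $s_j$. It follows that $x=x(s)$ and that $\pi$ encodes $s$. The correction of band $j$ equals $\Psi-\psi_j(s_j)$. By Proposition~\ref{pps:core}(i), $\bar E\ge n\Psi$, with equality only if $s$ is a solution.

Conversely, let $s$ be a solution, let $x=x(s)$, and take $\pi$ from Proposition~\ref{pps:core}(ii). All $z_a$ vanish. The guards hold because $|\pi|\le Q$ away from the ports. Hence $\bar E=n\Psi$. This proves~\eqref{eq:face} and its equality case. The corresponding face of $\HH(\phi)$ is the convex hull of the points $(x(s),\phi(x(s)))$ over all solutions $s$, and $s\mapsto x(s)$ is affine and injective.

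For attacks on capacities, set $\delta_a^c=0$ and $\delta^f_a=2U$, and add the term $2U(\Delta_a\pi-c_a-2K)^+$. For $x_a=1$, the energy is the same as before. For $x_a=0$, it is no smaller, and it is the same when $z_a=0$. Thus~\eqref{eq:pin} and the rest of the proof still apply.
\end{proof}

\subsection{Proof of Proposition~\ref{pps:star}}\label{apd:star}
\begin{proof}
``$\Leftarrow$'': Let $s$ be a solution. In each selector $k$ of band $j$, attack all arcs from $o$ to $v'_{k,s_j}$. This uses exactly $\Gamma$ attacks. On the core, take $\pi$ from Proposition~\ref{pps:core}(ii). Extend it by $\pi(v_{k,h}):=-K|h-s_j|$, $\pi(v'_{k,s_j}):=0$, and $\pi(v'_{k,h}):=-\Lambda$ for $h\ne s_j$.

All guards hold, and the attackable arcs contribute zero. The terms $R_k(-\pi(v'_{k,h}))^+$ sum to $q\Lambda\sum_kR_k$. The port terms sum to $2JU\Lambda$. The core and the corrections sum to $n\Psi$. Thus $E_x(\pi)=E^*$.

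``$\Rightarrow$'': Suppose that $1^\top x\le\Gamma$ and $E_x(\pi)\le E^*$ for an integer $\pi$. Call $v'_{k,h}$ \emph{open} if all its attackable arcs are attacked, and let $N_k$ be the number of open nodes in selector $k$. A node $v'_{k,h}$ that is not open and has potential $t$ contributes at least $R_k\big((t+\Lambda)^++(-t)^+\big)\ge R_k\Lambda$. Together, these nodes contribute at least
\begin{equation}\label{eq:closed}
U'\Lambda\sum_k3^{k-1}(q+1-N_k).
\end{equation}

The budget gives $\sum_k2^{k-1}N_k\le2^J-1$. Among nonnegative integer vectors that satisfy this bound, the all-ones vector is the unique maximizer of $\sum_k3^{k-1}N_k$. Indeed, $N_J\le1$, and if $N_k\ge2$ for some $k<J$, then exchanging two units of $N_k$ for one unit of $N_{k+1}$ increases the sum. For any other vector, \eqref{eq:closed} is at least $q\Lambda\sum_kR_k+U'>E^*$. Hence each selector has exactly one open node $v'_{k,h_k}$, and all remaining terms sum to at most $2JU\Lambda+n\Psi<U'$.

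It follows that all guards hold and that $\pi(v'_{k,h_k})\ge0$. By~\eqref{eq:starguard},
\[
\pi(p_k^+)\ge Kh_k,\qquad\pi(p_k^-)\ge-Kh_k.
\]
The port terms therefore sum to at least $2JU\Lambda$. If one of these inequalities were strict, they would sum to at least $2JU\Lambda+U>2JU\Lambda+n\Psi$. So all these inequalities hold with equality.

Consecutive selectors of a band share a port. Hence all selectors of band $j$ have the same value $h_k=:s_j$, and $\pi$ encodes $s$. The correction of band $j$ is at least $\Psi-\psi_j(s_j)$. This leaves $\Ecore(\pi)\le\sum_j\psi_j(s_j)$, and $s$ is a solution by Proposition~\ref{pps:core}(i).

For attacks on capacities, set $\delta^c_a=0$ and $\delta^f_a=R_k$. This changes only the terms of attacked arcs, which become zero. They were zero in the first part of the proof and were not used in the second.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:hull} and~\ref{thm:budget}}\label{apd:main}
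\begin{proof}[Proof of Theorem~\ref{thm:hull}]
(i) Each grid is a minor of the larger grids of its kind, so $\CC$ omits $\FG_k$ for some $k\ge2$. Since $\CC$ is minor-closed, no member has an $\FG_k$ minor. Propositions~\ref{pps:structure}(i) and~\ref{pps:LP} give the width bound and the formulation. LP duality gives separation. Optimizing over the formulation, and fixing the variables $x_a$ one at a time, solves the priced problem.

(ii) By Lemma~\ref{lem:planar}, $\CC$ contains every facial pattern. The NP-complete problem \textsc{Exact Cover}~\cite{Karp} asks for a binary solution of $As=1$, where $A$ is a $0/1$ matrix. Absorbing the right-hand side into the tables $\tau_{\ell1}$ gives a system~\eqref{eq:system} with $q=1$ and $\alpha\le n+1$. The instance of Section~\ref{sec:face} then has polynomial unary length. By Proposition~\ref{pps:face}, the priced problem with $\gamma_a=2KU$ for all $a$ decides whether a solution exists.

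For the size bound, take binary variables $s_a$ for $a\in[r]$ and $s_{ab},s'_{ab}$ for $a<b$, with the equations
\[
s_a+s_b-2s_{ab}-s'_{ab}=0.
\]
Every vector $(s_a)_{a\in[r]}$ extends to a unique solution, and this solution has $s_{ab}=s_as_b$. By Proposition~\ref{pps:face}, a face of $\HH(\phi)$ maps affinely onto the polytope in Theorem~\ref{thm:cor}. Passing to a face only adds an equation, so every extended formulation of $\HH(\phi)$ has at least $1.5^r$ inequalities. The unary length is $N=r^{O(1)}$, which gives the bound. By Proposition~\ref{pps:LP}, $\omega_1$ is unbounded on these instances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
(i) Choose $k\ge2$ such that $\CC$ omits both $\FG_k$ and $\SG_k$. Each block of a member of $\CC$ belongs to $\CC$. It is either $2$-connected or has at most two nodes, in which case one bag suffices. Now apply Propositions~\ref{pps:structure}(ii) and~\ref{pps:DP}.

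(ii) Use the \textsc{Exact Cover} instance above with $\Gamma=nm$. By Proposition~\ref{pps:face}, the optimal value is at most $-2KUnm-n\Psi$, with equality if and only if a solution exists.

(iii) We reduce from the $\mathrm{W}[1]$-hard problem of finding a clique of size $r\ge3$ in a simple graph with at least one edge~\cite{DF}. Number the vertices, and list both orientations of every edge with the indices $0,\ldots,q$. For each pair $\{a,b\}\subseteq[r]$, introduce a variable $s_{\{a,b\}}\in\{0,\ldots,q\}$ that selects an oriented edge. Let $\mathrm{end}_a(s_{\{a,b\}})$ be the number of its tail if $a<b$, and of its head otherwise. The equations
\[
\mathrm{end}_a(s_{\{a,b\}})-\mathrm{end}_a(s_{\{a,b'\}})=0\qquad\text{for all distinct }a,b,b'\in[r]
\]
have the form~\eqref{eq:system}. They have a solution if and only if the graph has a clique of size $r$. Here $n$ and $m$ depend only on $r$, while $q$ and $\alpha$ are polynomial in the size of the input.

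By Lemma~\ref{lem:planar}, the pattern of Section~\ref{sec:star} belongs to $\CC$. Its budget depends only on $r$, and its unary length is a function of $r$ times a fixed polynomial in the size of the graph. Proposition~\ref{pps:star} therefore gives a parameterized reduction.

The last statement follows because $\mathrm{FPT}\ne\mathrm{W}[1]$ implies $\mathrm{P}\ne\mathrm{NP}$.
\end{proof}

\end{appendices}
\end{document}
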